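\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\veta}{\boldsymbol{\eta}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A short proof of the large $n$ asymptotics for the point process\\ with mirror-type interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $\beta>0$, Charlier determined the large $n$ behavior of
\begin{align*}
\int_{(-\pi,\pi]^{n}}\prod_{1\leq j<k\leq n}|e^{i\theta_{j}}-e^{-i\theta_{k}}|^{\beta}\prod_{j=1}^{n}e^{f(\theta_{j})}d\theta_{j},
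\end{align*}
where $f$ is a bounded, $2\pi$-periodic, complex-valued function, of class $C^{2,q}$ near $\pm\frac{\pi}{2}$ with $0<q\leq 1$, and subject to a restriction on $\sup\re f$. We give a short, self-contained proof of his formula. The Cauchy--Schwarz inequality bounds the integrand, on each half of the torus, by a product of functions of one variable. The substitution $x=\cos\theta$ then reduces the problem to the mean and the variance of two polynomials in independent Gaussians. The argument does not need the restriction on $\sup\re f$, and it gives the error term $\bigO(n^{-q/2})$, which is optimal for this class of functions.
\end{abstract}

\section{Introduction}

Let $\beta>0$, and let the angles $\theta_{1},\ldots,\theta_{n}\in(-\pi,\pi]$ have joint law
\begin{align}\label{process}
\frac{1}{Z_{n}}\prod_{1\leq j<k\leq n}|e^{i\theta_{j}}-e^{-i\theta_{k}}|^{\beta}\prod_{j=1}^{n}d\theta_{j}.
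\end{align}
This is the point process with mirror-type interactions introduced by Charlier \cite{Mirror}. Each point $e^{i\theta_{j}}$ is pushed away from the complex conjugates of the others. As a result the points do not spread over the circle, as they do in the circular $\beta$-ensemble, but form a single cluster at $i$ or at $-i$. The purpose of this paper is to give short proofs of the main results of \cite{Mirror}, in a somewhat stronger form.

The first result bounds the size of the cluster. For $\epsilon<\frac{1}{14}$ it is \cite[Theorem 1.1]{Mirror}.

\begin{theorem}\label{thm:prob}
Let $\beta>0$ and $\epsilon\in(0,\frac12]$ be fixed. There is $c>0$ such that, for $n$ sufficiently large,
\begin{align*}
\PP\Big(\max_{j}|e^{i\theta_{j}}-i|\leq n^{-\frac12+\epsilon}\ \text{ or }\ \max_{j}|e^{i\theta_{j}}+i|\leq n^{-\frac12+\epsilon}\Big)\geq 1-e^{-cn^{2\epsilon}}.
\end{align*}
\end{theorem}

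The partition function and the linear statistics of \eqref{process} are both encoded in the integrals
\begin{align}\label{If}
I(f)=\int_{(-\pi,\pi]^{n}}\prod_{1\leq j<k\leq n}|e^{i\theta_{j}}-e^{-i\theta_{k}}|^{\beta}\prod_{j=1}^{n}e^{f(\theta_{j})}d\theta_{j},
\end{align}
which are the subject of the main theorem. As usual, $C^{2,q}$ denotes the class of functions whose second derivative is H\"older continuous with exponent $q$.

\begin{theorem}\label{thm:main}
Let $\beta>0$ and $q\in(0,1]$ be fixed. Suppose that $f:\R\to\C$ is measurable, bounded, $2\pi$-periodic, and of class $C^{2,q}$ near $\frac{\pi}{2}$ and near $-\frac{\pi}{2}$. As $n\to\infty$,
\begin{align}\label{main}
I(f)=2^{\beta\frac{n(n-1)}{2}-\frac12}\bigg(\frac{8\pi}{\beta n}\bigg)^{\frac n2}e^{1-\frac{1}{2\beta}}\sum_{\vartheta=\pm\frac{\pi}{2}}e^{nf(\vartheta)}\exp\bigg(\frac{f'(\vartheta)^{2}}{\beta}+\frac{2f''(\vartheta)}{\beta}+\bigO(n^{-\frac q2})\bigg).
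\end{align}
When $f$ is replaced by $tf$, the error terms are uniform for $t$ in compact subsets of $\C$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 1.2]{Mirror}. There, \eqref{main} is obtained under the additional hypothesis
\begin{align}\label{technical}
\sup\re f+\beta\log\cos\tfrac{\pi}{16}<\min\{\re f(\tfrac{\pi}{2}),\re f(-\tfrac{\pi}{2})\},
\end{align}
with errors $\bigO(n^{-\zeta})$ for any $\zeta<\min\{\frac14,\frac q2\}$, and the uniformity is stated for $\re f\equiv0$ and real $t$. In \cite[Remark 1.3]{Mirror} it is suggested that \eqref{technical} can be relaxed. Theorem \ref{thm:main} shows that it can be dropped.
\end{remark}

Dividing $I(tg)$ by $I(0)=Z_{n}$ gives the following.

\begin{corollary}\label{cor:mgf}
Let $\beta>0$ and $q\in(0,1]$ be fixed, and let $g$ satisfy the assumptions on $f$ in Theorem \ref{thm:main}. As $n\to\infty$, uniformly for $t$ in compact subsets of $\C$,
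\begin{align}\label{mgf}
\E\Big[e^{t\sum_{j=1}^{n}g(\theta_{j})}\Big]=\frac12\sum_{\vartheta=\pm\frac{\pi}{2}}e^{ntg(\vartheta)}\exp\bigg(\frac{g'(\vartheta)^{2}}{\beta}t^{2}+\frac{2g''(\vartheta)}{\beta}t+\bigO(n^{-\frac q2})\bigg).
\end{align}
\end{corollary}

For real $g$ and imaginary $t$ this recovers \cite[Theorem 1.5]{Mirror}, from which the Bernoulli and Gaussian limit laws of \cite[Theorem 1.6]{Mirror} follow by L\'evy's continuity theorem. For real $t$ it gives the moment generating function, with no smallness assumption on $t$.

\begin{remark}\label{remark:sharp}
The errors in \eqref{main} and \eqref{mgf} cannot in general be replaced by $o(n^{-q/2})$. To see this, first apply \eqref{mgf} to $\cos^{2}\theta$ with imaginary $t$, which shows that $\sum_{j}\cos^{2}\theta_{j}\to4/\beta$ in probability. Now let $g(\theta)=|\cos\theta|^{2+q}$. This function is $C^{2,q}$, and $g,g',g''$ vanish at $\pm\frac{\pi}{2}$. Two applications of Jensen's inequality give, for some $c>0$ and all large $n$,
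\begin{align*}
\log\frac{I(g)}{I(0)}\geq\E\sum_{j=1}^{n}g(\theta_{j})\geq n^{-\frac q2}\,\E\bigg[\Big(\sum_{j=1}^{n}\cos^{2}\theta_{j}\Big)^{1+\frac q2}\bigg]\geq c\,n^{-\frac q2}.
\end{align*}
\end{remark}

\paragraph{Comparison with earlier work.}
The only earlier proof of the asymptotics of $I(f)$ that we know is the one in \cite{Mirror}. It adapts the method by which McKay and Wormald \cite{MW} counted dense graphs with given degrees. The integral is first localized to two cubes of side $2n^{-1/2+\epsilon}$, through three successive decompositions of the domain according to the numbers of points in various arcs. The quadratic part of the exponent is then diagonalized, the distorted domain is compared with cubes, and the remaining integral is evaluated by an extension of \cite[Lemma 3]{MW}. Isaev and McKay \cite{IM} developed a general theory of such local integrals, based on complex martingales, which is applied to a related point process in \cite{Antipodal}. That theory leaves the localization as a separate task.

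In the proof below, the localization is a union bound and the local integral requires only a variance estimate. There is no diagonalization, the cube has a fixed size, and no result from the papers above is used.

Several ingredients are borrowed. A majorant of product form appears in \cite{MW,Mirror} for the angles lying in a fixed arc, where it comes from the identity \eqref{square} below. Writing the local integral as a Gaussian expectation is the point of view of Barvinok and Hartigan \cite{BH} and of \cite{IM}. The inequality \eqref{cos} is a standard bound for characteristic functions, see e.g.\ \cite{Halasz}. The identity \eqref{meanfield} is the analogue of the familiar expression for the energy of the mean-field XY model in terms of its magnetization, and the count of covariances in Lemma \ref{lemma:gauss} is the usual one for $U$-statistics \cite{Hoeffding}. What we have not found in earlier work is that a single product majorant, sharp up to a bounded factor after integration, holds on half of the torus (Lemma \ref{lemma:global}), together with the use of variables in which the correction to the Gaussian interaction has a sign (Lemma \ref{lemma:local}).

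\paragraph{Outline.}
Section \ref{section:prelim} contains three elementary lemmas. In Section \ref{section:proof} we cut the torus in two according to the sign of $\sum_{j}\sin\theta_{j}$, put $\eta_{j}=\theta_{j}\mp\frac{\pi}{2}$, and treat each half in two steps.
\begin{enumerate}
\item The product majorant shows that the configurations with some $|\eta_{j}|>\frac{\pi}{6}$ are negligible.
\item On the cube $|\eta_{j}|\leq\frac{\pi}{6}$ we put $x_{j}=\sin\eta_{j}$. The integrand becomes an explicit Gaussian function times $e^{Y}$, where $Y$ is close to a constant in $L^{2}$.
\end{enumerate}

\section{Preliminaries}\label{section:prelim}

Let $n\geq3$. For $\veta=(\eta_{1},\ldots,\eta_{n})$ we write
\begin{align*}
W(\veta)=\prod_{j<k}\big|\cos\tfrac{\eta_{j}+\eta_{k}}{2}\big|^{\beta},\qquad
\Omega=\Big\{\veta\in(-\pi,\pi]^{n}:\sum_{j=1}^{n}\cos\eta_{j}>0\Big\},\qquad
\lambda=\frac{\beta(n-2)}{8}.
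\end{align*}
With $x_{+}=\max\{x,0\}$, we also set
\begin{align*}
V(\eta)=1-(\cos\eta)_{+}^{2}=\begin{cases}\sin^{2}\eta,&\text{if }|\eta|\leq\frac{\pi}{2},\\ 1,&\text{if }\frac{\pi}{2}\leq|\eta|\leq\pi.\end{cases}
\end{align*}
The first two lemmas rest on the inequality
\begin{align}\label{cos}
|\cos u|=(1-\sin^{2}u)^{\frac12}\leq e^{-\frac12\sin^{2}u},\qquad u\in\R.
\end{align}

\begin{lemma}\label{lemma:global}
For every $\veta\in\Omega$ we have $W(\veta)\leq\prod_{j=1}^{n}e^{-\lambda V(\eta_{j})}$.
\end{lemma}

\begin{proof}
Let $C=\sum_{j}\cos\eta_{j}$ and $S=\sum_{j}\sin\eta_{j}$. By the addition formula for the cosine,
\begin{align}\label{meanfield}
4\sum_{j<k}\sin^{2}\tfrac{\eta_{j}+\eta_{k}}{2}=\sum_{j\neq k}\big(1-\cos(\eta_{j}+\eta_{k})\big)=n^{2}-C^{2}+S^{2}-2\sum_{j}\sin^{2}\eta_{j}.
\end{align}
On $\Omega$ we have $0<C\leq\sum_{j}(\cos\eta_{j})_{+}$. The Cauchy--Schwarz inequality therefore gives $C^{2}\leq n\sum_{j}(\cos\eta_{j})_{+}^{2}$, that is, $n^{2}-C^{2}\geq n\sum_{j}V(\eta_{j})$. Since $\sin^{2}\eta\leq V(\eta)$, the quantity \eqref{meanfield} is at least $(n-2)\sum_{j}V(\eta_{j})$. Now apply \eqref{cos} to each factor of $W$.
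\end{proof}

\begin{lemma}\label{lemma:local}
For $x,y\in[-\frac12,\frac12]$, define the real number $\rho(x,y)$ by
\begin{align*}
\cos\frac{\arcsin x+\arcsin y}{2}=\exp\Big(-\frac{(x+y)^{2}}{8}-\rho(x,y)\Big).
\end{align*}
Then $\rho(x,y)\geq0$, and $\rho(x,y)=Q(x,y)+\bigO(x^{6}+y^{6})$ with an absolute implied constant, where
\begin{align*}
Q(x,y)=\frac{(x+y)(x^{3}+y^{3})}{24}+\frac{(x+y)^{4}}{192}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\eta=\arcsin x$, $\eta'=\arcsin y$ and $u=\eta+\eta'\in[-\frac{\pi}{3},\frac{\pi}{3}]$. We have $|x+y|=2|\sin\frac u2\cos\frac{\eta-\eta'}{2}|\leq2|\sin\frac u2|$, so $\rho\geq0$ by \eqref{cos}. For the expansion, insert $u=x+y+\frac16(x^{3}+y^{3})+\bigO(|x|^{5}+|y|^{5})$ into $-\log\cos\frac u2=\frac{u^{2}}{8}+\frac{u^{4}}{192}+\bigO(u^{6})$.
\end{proof}

Next, let $X_{1},\ldots,X_{n}$ be independent centered Gaussians of variance $\sigma^{2}=\frac{1}{2\lambda}$, so that $n\sigma^{2}=\frac{4}{\beta}+\bigO(n^{-1})$. We write $\|\cdot\|_{2}=(\E|\cdot|^{2})^{1/2}$ and
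\begin{align*}
p_{1}=\sum_{j}X_{j},\qquad p_{2}=\sum_{j}X_{j}^{2},\qquad U=\sum_{j<k}Q(X_{j},X_{k}).
\end{align*}

\begin{lemma}\label{lemma:gauss}
As $n\to\infty$, we have $\|p_{2}-\frac{4}{\beta}\|_{2}=\bigO(n^{-1/2})$ and $\|U-\frac{5}{2\beta^{2}}\|_{2}=\bigO(n^{-1/2})$.
\end{lemma}

\begin{proof}
The variable $p_{2}$ has mean $n\sigma^{2}$ and variance $2n\sigma^{4}=\bigO(n^{-1})$. The mean of $U$ is
\begin{align*}
\binom n2\Big(\frac{6\sigma^{4}}{24}+\frac{12\sigma^{4}}{192}\Big)=\frac{5}{32}n(n-1)\sigma^{4}=\frac{5}{2\beta^{2}}+\bigO(n^{-1}).
\end{align*}
Two terms of $U$ are independent unless they share an index. There are $\bigO(n^{3})$ pairs of terms that do, and each has covariance $\bigO(\sigma^{8})=\bigO(n^{-4})$, because $Q$ is homogeneous of degree four. So $U$ has variance $\bigO(n^{-1})$.
\end{proof}

Finally, recall that if $X$ is a centered Gaussian of variance $v$, then
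\begin{align}\label{gaussint}
\E\,e^{sX+\tau X^{2}}=\frac{1}{\sqrt{1-2\tau v}}\exp\bigg(\frac{s^{2}v}{2(1-2\tau v)}\bigg),\qquad s\in\C,\quad \tau<\frac{1}{2v}.
\end{align}
In particular, uniformly for $s$ and $\tau$ in bounded subsets of $\R$,
\begin{align}\label{onevar}
\E\,e^{sX_{1}+\tau X_{1}^{2}}=1+\bigO(n^{-1})\qquad\text{as }n\to\infty.
\end{align}

\section{Proof of Theorems \ref{thm:prob} and \ref{thm:main}}\label{section:proof}

Up to a null set, the torus is the disjoint union of the two sets $\{\pm\sum_{j}\sin\theta_{j}>0\}$. The substitution $\theta_{j}=\pm\frac{\pi}{2}+\eta_{j}$ (mod $2\pi$) maps each of them onto $\Omega$, and turns $|e^{i\theta_{j}}-e^{-i\theta_{k}}|$ into $2|\cos\frac{\eta_{j}+\eta_{k}}{2}|$. Hence
\begin{align}\label{split}
I(f)=2^{\beta\frac{n(n-1)}{2}}\sum_{\vartheta=\pm\frac{\pi}{2}}e^{nf(\vartheta)}J(h_{\vartheta};\Omega),\qquad\text{where}\quad J(h;D)=\int_{D}W(\veta)\prod_{j=1}^{n}e^{h(\eta_{j})}d\eta_{j}
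\end{align}
and $h_{\vartheta}(\eta)=f(\vartheta+\eta)-f(\vartheta)$. Fix $\vartheta\in\{\pm\frac{\pi}{2}\}$, and write $h=h_{\vartheta}$, $a=f'(\vartheta)$ and $b=f''(\vartheta)$. By Taylor's theorem near $\eta=0$ and the boundedness of $f$ elsewhere, there is a constant $K$ such that
\begin{align}\label{K}
|a|\leq K,\qquad|b|\leq K,\qquad\big|h(\eta)-a\eta-\tfrac b2\eta^{2}\big|\leq K|\eta|^{2+q}\quad\text{for all }|\eta|\leq\pi.
\end{align}
From now on $n$ is large. The threshold for $n$ and all implied constants depend only on $\beta$, $q$ and $K$.

For $|\eta|\leq\frac{\pi}{6}$ we use the variable $x=\sin\eta\in[-\frac12,\frac12]$, in which
\begin{align}\label{subst}
e^{h(\eta)}d\eta=e^{ax+\phi(x)}dx,\qquad\phi(x)=h(\arcsin x)-ax-\tfrac12\log(1-x^{2}).
\end{align}
Since $\arcsin x=x+\bigO(|x|^{3})$ and $q\leq1$, it follows from \eqref{K} that
\begin{align}\label{phi}
\phi(x)=\tfrac{b+1}{2}x^{2}+\bigO(|x|^{2+q})\qquad\text{and}\qquad|\phi(x)|\leq Lx^{2}\qquad\text{for }|x|\leq\tfrac12,
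\end{align}
with a constant $L=\bigO(1)$.

\subsection{The integral outside a cube}

Let $w(\eta)=e^{-\lambda V(\eta)+\re h(\eta)}$ and $0<r\leq\frac{\pi}{2}$. As $h$ is bounded and $V$ is nondecreasing in $|\eta|$, we have, uniformly in $r$,
\begin{align*}
\int_{r<|\eta|\leq\pi}w(\eta)d\eta=\bigO\big(e^{-\lambda\sin^{2}r}\big).
\end{align*}
Combining the case $r=\frac{\pi}{6}$ with \eqref{subst}, \eqref{phi} and \eqref{onevar}, we get
\begin{align*}
\int_{-\pi}^{\pi}w(\eta)d\eta\leq\int_{\R}e^{-\lambda x^{2}+(\re a)x+Lx^{2}}dx+\bigO(e^{-\lambda/4})=\sqrt{\frac{\pi}{\lambda}}\,\big(1+\bigO(n^{-1})\big).
\end{align*}
By Lemma \ref{lemma:global}, the integrand of $J$ has modulus at most $\prod_{j}w(\eta_{j})$ on $\Omega$. Outside $[-r,r]^{n}$, at least one of the $n$ coordinates exceeds $r$ in modulus. Therefore
\begin{align}\label{outside}
\big|J(h;\Omega\setminus[-r,r]^{n})\big|\leq n\bigg(\int_{r<|\eta|\leq\pi}w\bigg)\bigg(\int_{-\pi}^{\pi}w\bigg)^{n-1}=\Big(\frac{\pi}{\lambda}\Big)^{\frac n2}\bigO\big(n^{\frac32}e^{-\lambda\sin^{2}r}\big).
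\end{align}

\subsection{The integral over the cube}

On the cube $[-\frac{\pi}{6},\frac{\pi}{6}]^{n}$, which is contained in $\Omega$, put $x_{j}=\sin\eta_{j}$. Lemma \ref{lemma:local}, formula \eqref{subst} and the identity
\begin{align}\label{square}
\sum_{j<k}(x_{j}+x_{k})^{2}=(n-2)\sum_{j}x_{j}^{2}+\Big(\sum_{j}x_{j}\Big)^{2}
\end{align}
give the exact representation
\begin{align}\label{exact}
J\big(h;[-\tfrac{\pi}{6},\tfrac{\pi}{6}]^{n}\big)=\Big(\frac{\pi}{\lambda}\Big)^{\frac n2}\,\E\big[G\,e^{Y}\one_{A}\big].
\end{align}
Here $A$ is the event $\{\max_{j}|X_{j}|\leq\frac12\}$, and
\begin{align*}
G=e^{ap_{1}-\frac{\beta}{8}p_{1}^{2}},\qquad Y=\sum_{j}\phi(X_{j})-\beta\sum_{j<k}\rho(X_{j},X_{k})\quad\text{on }A.
\end{align*}
We show that $e^{Y}\one_{A}$ may be replaced by the constant $e^{\kappa}$, where
\begin{align*}
\kappa=\frac{b+1}{2}\cdot\frac{4}{\beta}-\beta\cdot\frac{5}{2\beta^{2}}=\frac{2b}{\beta}-\frac{1}{2\beta}.
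\end{align*}
By \eqref{phi} and Lemma \ref{lemma:local}, on $A$ we have
\begin{align*}
Y-\kappa=\frac{b+1}{2}\Big(p_{2}-\frac{4}{\beta}\Big)-\beta\Big(U-\frac{5}{2\beta^{2}}\Big)+\bigO\Big(\sum_{j}|X_{j}|^{2+q}+n\sum_{j}X_{j}^{6}\Big).
\end{align*}
By the triangle inequality, the last term has $L^{2}$ norm $\bigO(n\sigma^{2+q}+n^{2}\sigma^{6})=\bigO(n^{-q/2})$. Also, $\PP(A^{c})\leq2^{6}n\,\E X_{1}^{6}=\bigO(n^{-2})$ by Markov's inequality. Together with Lemma \ref{lemma:gauss}, this shows that
\begin{align*}
\Delta:=|Y-\kappa|\one_{A}+\one_{A^{c}}\qquad\text{satisfies}\qquad\|\Delta\|_{2}=\bigO(n^{-\frac q2}).
\end{align*}
Because $\rho\geq0$, \eqref{phi} gives $\re Y\leq Lp_{2}$ on $A$. The inequality $|e^{z}-e^{z'}|\leq|z-z'|e^{\max\{\re z,\re z'\}}$, valid for all $z,z'\in\C$, then yields $|e^{Y}\one_{A}-e^{\kappa}|\leq e^{|\kappa|+Lp_{2}}\Delta$ on $A$, and this bound is trivial on $A^{c}$. Moreover, by independence and \eqref{onevar},
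\begin{align*}
\big\|Ge^{Lp_{2}}\big\|_{2}^{2}\leq\Big(\E\,e^{2(\re a)X_{1}+2LX_{1}^{2}}\Big)^{n}=\bigO(1).
\end{align*}
The Cauchy--Schwarz inequality now gives
\begin{align}\label{replace}
\big|\E[Ge^{Y}\one_{A}]-e^{\kappa}\,\E G\big|\leq e^{|\kappa|}\big\|Ge^{Lp_{2}}\big\|_{2}\|\Delta\|_{2}=\bigO(n^{-\frac q2}).
\end{align}
It remains to compute $\E G$. The variable $p_{1}$ is a centered Gaussian of variance $\frac{4}{\beta}+\bigO(n^{-1})$, so \eqref{gaussint} with $s=a$ and $\tau=-\frac{\beta}{8}$ gives
\begin{align}\label{EG}
\E G=2^{-\frac12}e^{a^{2}/\beta}+\bigO(n^{-1}).
\end{align}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{outside} with $r=\frac{\pi}{6}$, and by \eqref{exact}--\eqref{EG},
\begin{align*}
J(h;\Omega)=\Big(\frac{\pi}{\lambda}\Big)^{\frac n2}\Big(2^{-\frac12}e^{\kappa+a^{2}/\beta}+\bigO(n^{-\frac q2})\Big).
\end{align*}
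The modulus of $e^{\kappa+a^{2}/\beta}$ is bounded below by a positive constant depending only on $\beta$ and $K$, so the error can be moved into the exponent. Since $(\frac{\pi}{\lambda})^{n/2}=(\frac{8\pi}{\beta n})^{n/2}(1-\frac2n)^{-n/2}$ and $(1-\frac2n)^{-n/2}=e^{1+\bigO(1/n)}$, we arrive at
\begin{align}\label{final}
J(h;\Omega)=2^{-\frac12}\bigg(\frac{8\pi}{\beta n}\bigg)^{\frac n2}\exp\bigg(1-\frac{1}{2\beta}+\frac{a^{2}}{\beta}+\frac{2b}{\beta}+\bigO(n^{-\frac q2})\bigg).
\end{align}
Inserting this into \eqref{split} for both values of $\vartheta$ proves \eqref{main}. If $t\in\C$ and $|t|\leq T$, then $(th,ta,tb)$ satisfies \eqref{K} with the constant $TK$. All our estimates depend on $f$ only through the constant in \eqref{K}, so they are uniform for $|t|\leq T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
Take $f=0$ and $r=n^{-\frac12+\epsilon}\leq1$, and split the torus as in \eqref{split}. If $\theta_{j}=\pm\frac{\pi}{2}+\eta_{j}$, then $|e^{i\theta_{j}}\mp i|\leq|\eta_{j}|$. By \eqref{outside} and \eqref{final}, the event in the theorem therefore fails with probability at most
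\begin{align*}
\frac{J(0;\Omega\setminus[-r,r]^{n})}{J(0;\Omega)}=\bigO\big(n^{\frac32}e^{-\lambda\sin^{2}r}\big).
\end{align*}
From $\sin r\geq\frac{2r}{\pi}$ we get $\lambda\sin^{2}r\geq\frac{\beta}{2\pi^{2}}(1-\frac2n)n^{2\epsilon}$. The claim follows with any fixed $c\in(0,\frac{\beta}{2\pi^{2}})$, for all $n$ large enough in terms of $\beta$, $\epsilon$ and $c$.
\end{proof}

\end{document}
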